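# Optimal shapes of arbitrary geometry and topology for the robust compliance

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the compliance of an elastic body, with no constraint other than a price on its volume, is usually regarded as an ill-posed problem. We prove that, for the robust (or worst-case) compliance, every smooth connected body is arbitrarily close to the solution of a well-posed problem. Fix a dimension $d\ge2$, a constant Hooke's law, such a body, and inside it a non-optimizable ball which carries the support and the loads. We construct an open set of nominal loads and perturbation operators for which there is a unique optimal shape among all measurable sets, and this shape is a $C^k$-small deformation of the given body. It is also the unique optimum among composites and intermediate densities. Cavities, handles and knots can thus be prescribed at will. At the center of the open set, the perturbation depends on $d(d+7)/2$ parameters, whatever the body. For perturbations in the open set which depend on the same parameters, we also prove that a descent method with semidefinite programming steps converges locally, at a linear rate, to the global minimizer.

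**Keywords:** robust design, worst-case design, shape optimization, topology optimization, existence of optimal shapes, free boundary, semidefinite programming

## 1 Introduction

Sequences of shapes that minimize the compliance tend to develop finer and finer holes [2], [21]. The known remedies fall into two classes. One may enlarge the set of designs to composites, which leads to the homogenization method [2] and, for vanishing volume, to Michell-type structures [6], [7]. One may instead restrict the shapes, by a cone property [13], a perimeter penalty [5] or, in the plane, a bound on the number of holes [12]. Without such changes, true optimal shapes are known in special situations, such as uniform loads [14], [20] or spherical symmetry [29]. In the opposite direction, microstructure cannot be avoided under a plane shear [3], and for some two-phase conduction problems a classical solution exists only in a ball [10].

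The robust compliance is the largest compliance over an ellipsoid of loads. It was studied in [15], and in [9] for trusses. Allaire, de Gournay and Jouve [4] characterized the worst perturbations and minimized this criterion by a level set method. They left aside the existence of optimal shapes, and asked how the problem behaves under homogenization. Worst-case optimal shapes were later obtained for scalar problems with a Dirichlet condition on the free boundary [8]. That argument does not apply to traction-free boundaries.

Our setting is the following. Let $d\ge2$ and let $A$ be a constant Hooke's law, positive definite on symmetric matrices and possibly anisotropic. An open ball $\omega$ is not subject to optimization. It contains two disjoint closed balls: $\omega_D$, which is clamped, and $\omega_L$, which is loaded. Set
$$H=L^2(\omega_L)^d,\qquad V=\{u\in H^1(\mathbb R^d)^d:\ u=0\text{ on }\omega_D\}.$$
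A *design* is a function $\theta\in L^1(\mathbb R^d;[0,1])$ equal to 1 on $\omega$. A *shape* is a set $\Omega$ whose characteristic function $\chi_\Omega$ is a design. With $e(u)$ the strain tensor, the compliance under a load $g\in H$ is
$$C_\theta(g)=\sup_{u\in V}\Big(2\int_{\omega_L}g\cdot u-\int_{\mathbb R^d}\theta\,Ae(u):e(u)\Big).$$
For a bounded Lipschitz domain this is the usual compliance, with a traction-free boundary. Given a nominal load $f\in H$, a bounded operator $B:H\to H$ and $m,\eta>0$, we minimize
$$\mathcal L(\theta)=\mathcal J(\theta)+\eta\int\theta,\qquad \mathcal J(\theta)=\sup_{\|\tau\|\le m}C_\theta(f+B^*\tau).\tag{1}$$

We prove that (1) has a unique and regular optimal shape for open sets of data, and that such shapes are dense among the smooth connected bodies containing $\overline\omega$. For these data, homogenization changes neither the minimum nor the minimizer. We know of no earlier result that yields optimal shapes of prescribed topology in dimension three.

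The mechanism is specific to elasticity. Along a traction-free surface, the energy density is fixed by the stretching of the surface, whereas its normal derivative also depends on the bending. With several loads the first can be kept constant while the second is given a sign, whatever the curvature.

The statement is in Section 2, together with a sufficient condition of optimality that goes back to Prager [27] (see also [11]). In Section 3 we construct displacements of the boundary that satisfy this condition, using oscillating pairs in the spirit of Nash [25]. In Section 4 we show that the condition is stable, and realize it by loads in $\omega_L$. The combination of a local construction, a stability theorem and a Runge approximation is borrowed from [16]. Section 5 passes from multiple loads to the worst case, and Section 6 treats the descent algorithm.

## 2 The optimization problem

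### 2.1 Statement of the result

Set $N_0=d(d+5)/2$ and $N=N_0+d+1$. Thus $N-1=d(d+7)/2$, which is 9 in the plane and 15 in space.

**Theorem 2.1** *Let $\Omega_0$ be a bounded connected open set of class $C^\infty$ containing $\overline\omega$. Let $k\ge2$ be an integer and $\varepsilon>0$. There exist $f_0\in H$, an operator $B_0$ of rank $N-1$, and $\delta,c>0$ such that, whenever*
$$\|f-f_0\|+\|B-B_0\|+|m-1|+|\eta-1|<\delta,$$
*there is a shape $\Omega^*$ with the following properties.*

*(i) $\Omega^*=\Phi(\Omega_0)$, where $\Phi$ is a $C^k$ diffeomorphism of $\mathbb R^d$ and $\|\Phi-\mathrm{Id}\|_{C^k}<\varepsilon$.*

*(ii) For every design $\theta$,*
$$\mathcal L(\theta)-\mathcal L(\Omega^*)\ge c\,\min\big(\|\theta-\chi_{\Omega^*}\|_{L^1},\ \|\theta-\chi_{\Omega^*}\|_{L^1}^2\big).$$
*In particular $\Omega^*$ is the unique minimizer, up to null sets, and every minimizing sequence converges to it in $L^1$.*

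*(iii) The worst loads of $\Omega^*$ span a space of dimension at least $N$.*

*The same statement holds with $f_0=0$ and $B_0$ of rank $N$.*

**Remark 2.2**

◇ A composite of density $\theta$ has a Hooke's law bounded above by $\theta A$, and so does the law $\theta^pA$, $p\ge1$, of the SIMP method. Hence (ii) also holds for these designs.

◇ Connectedness is necessary, since a component that does not meet $\omega$ can be removed at a profit.

◇ Up to the factor $\eta$, (1) depends only on $f/\sqrt\eta$ and $mB/\sqrt\eta$. We therefore take $m=\eta=1$ in all proofs. By the same scaling, the version with $f_0=0$ applies to *any* nominal load $f$, if $m$ is large and $\eta=m^2$.

◇ For a fixed shape, the worst load is unique unless $f$ is orthogonal to a first eigenspace [4, Theorem 2.7]. By (iii), this exceptional case occurs at the optimum for open sets of data.

### 2.2 A sufficient condition of optimality

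For a Banach space $X$, $\ell^2(X)$ denotes the space of sequences with square-summable norms. Finite families are completed by zeros. For loads $\mathbf g\in\ell^2(H)$ and displacements $\mathbf u=(u_j)$, set
$$\mathcal L_{\mathbf g}(\theta)=\sum_jC_\theta(g_j)+\int\theta,\qquad W(\mathbf u)=\sum_jAe(u_j):e(u_j).$$

**Definition 2.3** *Let $\Omega\supset\overline\omega$ be a bounded $C^2$ domain and $\mathrm d(x)=\min(\mathrm{dist}(x,\partial\Omega),1)$. We say that $\Omega$ is calibrated for $\mathbf g$, with constant $c>0$, if its displacements under the loads $g_j$ have extensions $u_j\in V$ such that*
$$W(\mathbf u)\ge1+c\,\mathrm d\ \text{ in }\Omega\setminus\omega,\qquad W(\mathbf u)\le1-c\,\mathrm d\ \text{ outside }\Omega.$$

**Lemma 2.4** *In this case every design satisfies*
$$\mathcal L_{\mathbf g}(\theta)-\mathcal L_{\mathbf g}(\Omega)\ge c'\min\big(\|\theta-\chi_\Omega\|_{L^1},\|\theta-\chi_\Omega\|_{L^1}^2\big).\tag{2}$$
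*The constant $c'>0$ depends only on $c$ and on a constant $C$ such that $|\{\mathrm d<t\}|\le Ct$ for $t\le1$.*

**Proof** Taking $u_j$ as a test field gives $C_\theta(g_j)\ge C_\Omega(g_j)+\int(\chi_\Omega-\theta)Ae(u_j):e(u_j)$. Since $\theta=1$ on $\omega$, the left side of (2) is at least
$$\int(\chi_\Omega-\theta)(W-1)\ge c\int|\theta-\chi_\Omega|\,\mathrm d\ge c\,t\,\big(\|\theta-\chi_\Omega\|_{L^1}-Ct\big)$$
for every $0<t\le1$. It remains to optimize in $t$. □

### 2.3 Notation on the boundary

We first deform $\Omega_0$, by an arbitrarily $C^k$-small diffeomorphism, into a domain $\Omega\supset\overline\omega$ with real analytic boundary $\Sigma$. This domain is fixed from now on.

◇ $n$ is the outer normal and $P=\mathrm{Id}-n\otimes n$. Near $\Sigma$ we write $x=y+zn(y)$ with $y\in\Sigma$. The symmetrized tensor product is denoted by $\odot$, and $\beta$ is a smooth cut-off function supported in $(-1,1)$ and equal to 1 near 0.

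◇ The acoustic tensor $A_nb=A(b\odot n)n$ is positive definite. For a tangential symmetric tensor $s$, set $q(s)=\min_bA(s+b\odot n):(s+b\odot n)$. This is a positive definite quadratic form, whose bilinear form is denoted by $q(\cdot,\cdot)$. For every symmetric matrix $e$,
$$Ae:e=q(PeP)+(Ae\,n)\cdot A_n^{-1}(Ae\,n).\tag{3}$$

◇ For a vector field $U$ on $\Sigma$, the tangential strain is $s(U)=P\,\mathrm{sym}(\nabla_\Sigma U)P$. For a scalar function $\gamma$ one has $s(\gamma n)=\gamma\nabla_\Sigma n$. For a family $\mathbf U$ we set $w(\mathbf U)=\sum_jq(s(U_j))$.

◇ A field with trace $U$ has zero traction on $\Sigma$ if and only if its normal derivative takes a certain value $TU$, where $T$ is a first order differential operator. One such field is the *lift* $\beta(z/r_0)(U+zTU)$, with $r_0$ small and fixed. The stress of any such field on $\Sigma$ is a tangential tensor $S(U)$, and $S(U):s(\varphi)=q(s(U),s(\varphi))$.

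Let $\mathbf u$ be a smooth family, defined on one side of $\Sigma$, with trace $\mathbf U$ and zero traction. The last term of (3) is then $O(z^2)$. Moreover, $\partial_z(Pe(u_j)P)$ on $\Sigma$ involves only $\nabla u_j|_\Sigma$ and its tangential derivatives. Therefore
$$W(\mathbf u)=w(\mathbf U)\text{ on }\Sigma,\quad\text{and }\partial_zW(\mathbf u)|_\Sigma\text{ depends only on }\mathbf U.\tag{4}$$

## 3 The displacements of the boundary

**Definition 3.1** *A finite family $\mathbf U$ of smooth fields on $\Sigma$ is admissible if*

*(a) $w(\mathbf U)=1$ on $\Sigma$;*

*(b) at each point, the $s(U_j)$ span the tangential symmetric tensors;*

*(c) there is a smooth compactly supported family $\mathbf v^+$ on $\mathbb R^d\setminus\Omega$, with trace $\mathbf U$ and zero traction, such that $W(\mathbf v^+)\le1-c\,\mathrm d$ for some $c>0$.*

Admissibility is preserved by $C^3$-small perturbations that preserve (a). Indeed, if we add the lift of the perturbation to $\mathbf v^+$, then $W$ changes little in $C^1$ and is still equal to 1 on $\Sigma$.

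The goal of this Section is the following result.

**Proposition 3.2** *There exist analytic fields $U_1,\dots,U_N$ on $\Sigma$ such that $(U_1,\dots,U_{N_0})$ is admissible and the functions $q(s(U_i),s(U_j))$, $1\le i\le j\le N$, are linearly independent.*

### 3.1 Adjusting the energy

Given $\mathbf U$, set $S_j=S(U_j)$ and $L_j\varphi=S_j:s(\varphi)$. The formal adjoint of $L_j$ maps scalar functions to vector fields, and
$$L_j^*\mu=-S_j\nabla_\Sigma\mu+\mu\,b_j,\qquad b_j\cdot n=S_j:\nabla_\Sigma n,\tag{5}$$
for some smooth fields $b_j$. The next lemma uses a standard device for underdetermined equations [18].

**Lemma 3.3** *Let $\mathbf U$ be smooth and satisfy (b). If $(\mathbf U',\rho)$ is close enough to $(\mathbf U,w(\mathbf U))$ in $C^\infty$, there is a smooth family $\mathbf U''$ with $w(\mathbf U'')=\rho$. It tends to $\mathbf U$ in $C^\infty$ as $(\mathbf U',\rho)\to(\mathbf U,w(\mathbf U))$, and it is analytic if $\mathbf U'$ and $\rho$ are.*

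**Proof** Let $L_j'$ be the operators associated with $\mathbf U'$. We seek $U_j''=U_j'+L_j'^*\mu$. Then $w(\mathbf U'')=\rho$ is a scalar second order equation for $\mu$. Its linearization at $\mu=0$, $\mathbf U'=\mathbf U$ is $2\sum L_jL_j^*$, with symbol $2\sum|S_j\xi|^2$. By (b) the $S_j$ span the tangential symmetric tensors, so this operator is elliptic.

If $\mu$ is in its kernel, then $L_j^*\mu=0$ for all $j$. By (5) and (b), $|\nabla_\Sigma\mu|\le C|\mu|$ and $\mu\nabla_\Sigma n=0$. Each component of $\Sigma$ is compact and so contains a point where $\nabla_\Sigma n\ne0$. Gronwall's lemma gives $\mu=0$.

The linearization, being self-adjoint, is therefore invertible on Hölder spaces. We conclude by the implicit function theorem, elliptic regularity, and the analyticity of solutions of analytic elliptic equations [24]. □

### 3.2 Oscillating fields

**Lemma 3.4** *Let $\rho$ be smooth and positive on $\Sigma$. There exist $L\ge1$, $c>0$ and, for all large $\nu$, a family $\mathbf v^\nu$ of $2d$ smooth fields on $\mathbb R^d\setminus\Omega$ with the following properties. It has zero traction and is supported in $\{0\le z\le L/\nu\}$. Its trace $\mathbf U^\nu$ satisfies $w(\mathbf U^\nu)\to\rho$ in $C^\infty(\Sigma)$, and*
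$$W(\mathbf v^\nu)(y+zn)\le w(\mathbf U^\nu)(y)-c\min(\nu z,1),\qquad0\le z\le L/\nu.\tag{6}$$

**Proof** *Step 1: a profile.* Fix $y_0\in\Sigma$ and a unit tangent vector $\xi$ at $y_0$. For $a:[0,\infty)\to\mathbb C^d$, set
$$\mathcal E(t)=i\,\xi\odot a(t)+n\odot a'(t),\qquad p(t)=A\mathcal E(t):\overline{\mathcal E(t)}.$$
The traction $A\mathcal E(0)n$ vanishes if and only if $a'(0)=Ma(0)$, where $Mb=-iA_n^{-1}A(\xi\odot b)n$. We claim that there is a smooth compactly supported $a$ such that
$$a'(0)=Ma(0),\qquad p(t)\le p(0)-c\min(t,1)\quad\text{for all }t\ge0.\tag{7}$$

Since $M$ is $i$ times a real matrix, it has an eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda\le0$. Let $a_0$ be a corresponding eigenvector. As $Mn=-i\xi$, the vector $a_0$ is not parallel to $n$. Hence $\xi\odot Pa_0\neq0$.

Take $a(t)=e^{\lambda t-\gamma t^2}a_0$ with $\gamma>0$. By (3), $p(0)>0$ and
$$p(t)=e^{2t\,\mathrm{Re}\lambda-2\gamma t^2}\big(p(0)+4\gamma^2t^2A_na_0\cdot\overline{a_0}\big)\le p(0)\,e^{2t\,\mathrm{Re}\lambda-\gamma t^2}$$
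if $\gamma$ is small. We truncate $a$ far from the origin, where $a$ and $a'$ are very small. If $\mathrm{Re}\,\lambda<0$, this proves (7).

If $\mathrm{Re}\,\lambda=0$, we have $p'(0)=0$ and $p''(0)<0$, and $p(t)\le p(0)-c\min(t^2,1)$. For any profile with $a(0)=b$ and $a'(0)=Mb$, (3) gives
$$p'(0)=\mathcal Q(b):=2\,\mathrm{Re}\,q\big(\xi\odot Pb,\ \overline{\xi\odot PMb}\big).$$
For real $\kappa$ we have $M(\xi+i\kappa n)=M\xi+\kappa\xi$, so that
$$\mathcal Q(\xi+i\kappa n)=\mathcal Q(\xi)+2\kappa\,q(\xi\otimes\xi).$$
Thus $\mathcal Q(b)<0$ for some $b$. Since $\mathcal Q(a_0)=0$, we get $\mathcal Q(a_0+\sigma b)<0$ for all real $\sigma\neq0$ of a suitable sign. Add $\sigma\beta(t)(b+tMb)$ to the profile, with $\sigma$ small. Then $p'(0)<0$, $p''$ is still negative on a fixed interval $[0,t_0]$, and $\sup_{t\ge t_0}p<p(0)$. This proves (7).

*Step 2: patching.* For $y$ near $y_0$, replace $\xi$ by $P(y)\xi$ and $n$ by $n(y)$, and use the profile
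$$a(y,t)=a(t)+t\beta(t)\big(M(y)-M(y_0)\big)a(0).$$
The function $p$ changes little in $C^1$, so (7) persists with a smaller $c$. We divide $a(y,\cdot)$ by a positive scalar so that $p(y,0)=1$.

The neighborhoods obtained in this way cover $\Sigma$. This cover has a finite refinement which splits into $d$ classes of pairwise disjoint open sets, for instance the open stars of the barycenters of a fine triangulation. Choose smooth functions $\chi_\iota$, compactly supported in these sets, with $\sum\chi_\iota^2=\rho$. Let $a_\iota$ and $\xi_\iota$ be the corresponding profiles and constant vectors, and let $[0,L]$, with $L\ge1$, contain the supports of the profiles. With $t=\nu z$, set
$$v_\iota=\nu^{-1}\chi_\iota(y)\,a_\iota(y,t)\,e^{i\nu\xi_\iota\cdot y}.$$
Then
$$e(v_\iota)=e^{i\nu\xi_\iota\cdot y}\big(\chi_\iota\,\mathcal E_\iota(y,t)+\nu^{-1}\mathcal E'_{\iota,\nu}(y,t)\big),$$
where the remainder $\mathcal E'_{\iota,\nu}$ is bounded in $C^\infty(\Sigma\times[0,L])$. We cancel the remaining traction by subtracting from $v_\iota$ the field
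$$\nu^{-2}\,t\beta(t)\,A_n^{-1}\big(A\mathcal E'_{\iota,\nu}(y,0)n\big)\,e^{i\nu\xi_\iota\cdot y}.$$
This affects neither the trace nor the form of the expansion.

Add up the $v_\iota$ in each class, and take real and imaginary parts. We obtain $2d$ real fields. The phases disappear from their total energy density, and
$$W(\mathbf v^\nu)=\sum_\iota\chi_\iota(y)^2p_\iota(y,t)+O(\nu^{-1})\quad\text{in }C^\infty(\Sigma\times[0,L]).$$
Both assertions follow from this expansion and (7). □

### 3.3 Proof of Proposition 3.2

*An admissible family.* Let $\mathbf U^0$ consist of the $d(d+1)/2$ fields $y\mapsto F_ly$, where $(F_l)$ is a basis of symmetric matrices. It satisfies (b). We take the $F_l$ so small that the lift of $\mathbf U^0$ has $W\le1/4$.

Apply Lemma 3.4 with $\rho=1-w(\mathbf U^0)$. By Lemma 3.3 there are families $\mathbf U^{0,\nu}\to\mathbf U^0$ with $w(\mathbf U^{0,\nu})=1-w(\mathbf U^\nu)$. The union of $\mathbf U^\nu$ and $\mathbf U^{0,\nu}$ has $N_0$ elements and satisfies (a) and (b).

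Extend the first part by $\mathbf v^\nu$ and the second by its lift, which is bounded in $C^2$. By (6), the total energy density is at most $1-(c\nu/L-C)z$ for $0\le z\le L/\nu$. Elsewhere it is at most $1/2$. Thus (c) holds for $\nu$ large. We fix such a $\nu$, call this family $(U_1,\dots,U_{N_0})$, and set $U_j=0$ for $N_0<j\le N$.

*Independence.* By (b), there are an open set $O\subset\Sigma$ and an index $l\le N_0$ such that $q(s(U_l),\nabla_\Sigma n)$ is bounded away from zero on $O$. After any small perturbation of the fields supported in $O$, we can restore (a) by adding $\gamma n$ to $U_l$. Here $\gamma$ is the small root of a pointwise quadratic equation, and it vanishes wherever (a) already holds.

Choose $N(N+1)/2$ distinct points $y_p\in O$. By the above, the strains $s(U_j)(y_p)$ can be given any nearby values compatible with (a), while admissibility is kept. The determinant of the square matrix
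$$\big(q(s(U_i),s(U_j))(y_p)\big)_{i\le j;\ p}$$
is a polynomial in these values, homogeneous with respect to the values at each point. It is not the zero polynomial: take $s(U_j)(y_p)=c_j^ps_p$, with $s_p\neq0$ and with $(c^p\otimes c^p)_p$ a basis of the symmetric $N\times N$ matrices. It is therefore nonzero on a dense set and, by homogeneity, on a dense subset of the values compatible with (a). We choose such values.

*Analyticity.* We approximate all the fields in $C^\infty$ by analytic ones, and restore (a) by Lemma 3.3. Admissibility and independence persist. □

## 4 The multiple loads problem

### 4.1 The free boundary equation

By the Cauchy–Kovalevskaya theorem, there are solutions $v_1,\dots,v_N$ of $\mathrm{div}\,Ae(v)=0$ near $\Sigma$, with traces $U_j$ and zero traction. Set $\mathbf v=(v_1,\dots,v_{N_0})$. By (c) and (4), $\partial_zW(\mathbf v)<0$ on $\Sigma$.

Let $O_r=\{-r\le z\le0\}$. We fix $r,c_0>0$ with $c_0r<1$ such that the coordinates $(y,z)$ are valid for $|z|\le4r$, the collar $O_{4r}$ does not meet $\overline\omega$, all the $v_j$ are defined on it, and
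$$\partial_zW(\mathbf v)\le-c_0\quad\text{on }O_{4r}.\tag{8}$$

**Definition 4.1** *Fix $\alpha\in(0,1)$.*

◇ *$X$ is the space of solutions of $\mathrm{div}\,Ae(u)=0$ in $C^{k,\alpha}(O_r)^d$ with zero traction on $\Sigma$.*

◇ *$Y$ is the closure of $\Omega\setminus(O_r\cup\omega)$.*

◇ *For small $h\in C^{k,\alpha}(\Sigma)$, $\Phi_h(x)=x+\beta(2z/r)h(y)n(y)$ and $\Omega_h=\Phi_h(\Omega)$.*

**Proposition 4.2** *There exist $c>0$, an open neighborhood $\mathcal U$ of $\mathbf v$ in $\ell^2(X)$, and a continuous map $h:\mathcal U\to C^{k,\alpha}(\Sigma)$ with $h(\mathbf v)=0$, which have the following property. If the displacements $\mathbf u$ of $\Omega$ under the loads $\mathbf g\in\ell^2(H)$ satisfy*
$$\mathbf u|_{O_r}\in\mathcal U,\qquad\min_YW(\mathbf u)>1+c_0r/2,\tag{9}$$
*then $\Omega_{h(\mathbf u)}$ is calibrated for $\mathbf g$ with constant $c$.*

It is essential that $\mathcal U$ involves only the values of $\mathbf u$ near $\Sigma$, because the loads constructed below may be very large.

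**Proof** *Transport.* Let $a_h$ be the elastic bilinear form of $\Omega_h$, pulled back by $\Phi_h$ to the fields of $H^1(\Omega)^d$ that vanish on $\omega_D$. The difference $a_h-a_0$ involves only values in $O_{r/2}$. For $u\in X$ we can therefore define $R_hu$ by
$$a_h(R_hu,\varphi)=-(a_h-a_0)(u,\varphi)\quad\text{for all }\varphi.$$
If $u$ is the displacement of $\Omega$ under a load $g$, then $(u+R_hu)\circ\Phi_h^{-1}$ is the displacement of $\Omega_h$ under $g$.

The coefficients of $a_h$ belong to $C^{k-1,\alpha}$ and depend smoothly on $h$. By Korn's inequality and the Schauder estimates [1], $h\mapsto R_h$ is smooth with values in the bounded operators from $X$ to $C^{k,\alpha}(\overline\Omega\setminus\omega)^d$, and $R_0=0$. Set
$$W_{h,\mathbf u}=W\big((\mathbf u+R_h\mathbf u)\circ\Phi_h^{-1}\big)\circ\Phi_h,\qquad F(h,\mathbf u)=1-W_{h,\mathbf u}|_\Sigma.$$
Then $F$ is smooth from a neighborhood of $(0,\mathbf v)$ in $C^{k,\alpha}(\Sigma)\times\ell^2(X)$ to $C^{k-1,\alpha}(\Sigma)$, and $F(0,\mathbf v)=0$.

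*Linearization.* The Eulerian shape derivative $v_j'$ of $v_j$ in the direction $h$ satisfies the classical equation
$$a_0(v_j',\varphi)=-\int_\Sigma h\,Ae(v_j):e(\varphi)=-\int_\Sigma h\,L_j\varphi .$$
Hence $v_j'|_\Sigma=-\Lambda L_j^*h$, where $\Lambda$ is the Neumann-to-Dirichlet operator of $\Omega$ clamped on $\omega_D$. Since $\partial_hF(0,\mathbf v)h=-h\,\partial_zW(\mathbf v)-2\sum L_jv_j'$, we obtain
$$\mathcal H:=\partial_hF(0,\mathbf v)=-\partial_zW(\mathbf v)+2\sum_{j\le N_0}L_j\Lambda L_j^*.\tag{10}$$

The operator $\Lambda$ is positive. It is a classical pseudodifferential operator of order $-1$, and its principal symbol $\Lambda_{-1}$, given by the half-space problem, is positive definite. Thus $\mathcal H$ is symmetric and of order 1. Its principal symbol $2\sum\Lambda_{-1}S_j\xi\cdot S_j\xi$ is positive by (b), and $\mathcal H\ge c_0$ by (8). Consequently $\mathcal H$ is an isomorphism from $C^{k,\alpha}(\Sigma)$ onto $C^{k-1,\alpha}(\Sigma)$ (see [28] for pseudodifferential operators on Hölder spaces). The implicit function theorem gives $h(\mathbf u)$ such that $F(h(\mathbf u),\mathbf u)=0$.

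*The inequalities.* Let $h=h(\mathbf u)$, with $\mathcal U$ small. On $O_r$, the function $W_{h,\mathbf u}$ is $C^1$-close to $W(\mathbf v)$, and it equals 1 on $\Sigma$. By (8), $W_{h,\mathbf u}\ge1+c_0|z|/2$ there.

On $Y$ we have $\Phi_h=\mathrm{Id}$, and the triangle inequality gives $W_{h,\mathbf u}^{1/2}\ge W(\mathbf u)^{1/2}-C\|h\|$, where $C$ depends only on $\mathcal U$. By (9), $W_{h,\mathbf u}\ge1+c_0r/4$ on $Y$.

Let $\mathcal X$ be a bounded linear extension operator from $C^2(O_r)$ to the $C^2$ functions supported in a fixed ball. Outside $\Omega$, we extend $\mathbf u+R_h\mathbf u$ by
$$\mathbf v^++\mathcal X(\mathbf u+R_h\mathbf u-\mathbf v),$$
and we transport the result by $\Phi_h$. The extension is $C^1$ across the boundary, because $\mathbf v^+$ and $\mathbf v$ have the same gradient on $\Sigma$. Its energy density, pulled back by $\Phi_h$, is therefore 1 on $\Sigma$, and it is $C^1$-close to $W(\mathbf v^+)$. The inequality in (c) persists with a smaller constant. □

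The neighborhood $\mathcal U$ may be replaced by any smaller one. We take it so small that all the $\Omega_{h(\mathbf u)}$ satisfy (i) of Theorem 2.1.

### 4.2 Finding the loads

The following lemma is a version of the Runge theorem for elliptic equations [23].

**Lemma 4.3** *Let $E$ be the union of a collar $O_\varrho$, $\varrho\le3r$, and of finitely many disjoint closed cubes contained in $\Omega\setminus(O_\varrho\cup\omega_D\cup\omega_L)$. Let $v$ solve $\mathrm{div}\,Ae(v)=0$ in a neighborhood of $E$ in $\overline\Omega$, with zero traction on $\Sigma$. Then $v$ is a limit in $C^{k,\alpha}(E)$ of displacements of $\Omega$ under loads $g\in H$.*

**Proof** Let $E'$ be a slightly larger set of the same kind. By elliptic estimates, it suffices to approximate $v$ in $L^2(E')$. Let $\varphi\in L^2(E')^d$ be orthogonal to all these displacements, and let $p$ be the displacement of $\Omega$ under the load $\varphi$. By reciprocity, $p=0$ on $\omega_L$. The set $\Omega\setminus(E'\cup\omega_D)$ is connected and $p$ is analytic there, so $p$ is supported in $E'$.

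Let $\zeta$ be a cut-off function, equal to 1 near $E'$, that vanishes on $\omega_D$ and is supported where $v$ is defined. Then
$$\int\varphi\cdot v=a_0(p,\zeta v)=\int_{E'}Ae(v):e(p)=0,$$
because $p$ is a test field for the equation of $v$. The Hahn–Banach theorem concludes. □

**Proposition 4.4** *There are loads $\mathbf g^0=(g_1,\dots,g_N)$ whose displacements $\mathbf u$ satisfy (9). Moreover, if $u_j^0$ are their displacements in $\Omega^0=\Omega_{h(\mathbf u)}$, the functions $Ae(u_i^0):e(u_j^0)$, $i\le j$, are linearly independent on $\partial\Omega^0$.*

**Proof** Cover $Y\setminus O_{2r}$ by finitely many small closed cubes contained in $\Omega\setminus(O_r\cup\omega_D\cup\omega_L)$, divided into $d+1$ classes of pairwise disjoint cubes. To do so, shift a fine grid by $l/(d+1)$ of its diagonal, for $l=0,\dots,d$, and shrink the cubes slightly. A point is close to the walls of at most $d$ of these grids.

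Let $\sigma>0$, and apply Lemma 4.3 with an error at most $\sigma^2$, as follows.

◇ For $j\le N_0$, $u_j$ approximates $v_j$ on $O_{3r}$.

◇ Each index $j>N_0$ is assigned one class of cubes. The field $u_j$ approximates $\sigma v_j$ on $O_r$, and a linear field of energy density 4 on the cubes of its class.

As $\sigma\to0$, $\mathbf u|_{O_r}\to\mathbf v$. For small $\sigma$, (8) gives $W(\mathbf u)>1+c_0r/2$ on $Y\cap O_{3r}$, and $W(\mathbf u)>3$ on the cubes. This proves (9).

Finally, divide by $\sigma$ the fields $u_j^0$ with $j>N_0$. As $\sigma\to0$, the products of the resulting family, transported to $\Sigma$, converge uniformly to the independent functions of Proposition 3.2. □

Conditions (9) are open in $\mathbf g\in\ell^2(H)$. By Lemma 2.4, the multiple loads problem $\min\mathcal L_{\mathbf g}$ thus has a unique solution, which is close to $\Omega_0$, for all $\mathbf g$ near $\mathbf g^0$.

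## 5 The robust compliance

Write $C_\theta(g)=(\mathbf C_\theta g,g)$. Since $0\le\mathbf C_\theta\le\mathbf C_\omega$, these operators are compact and uniformly bounded. For a nonnegative trace class operator $Q$ on $H$, set
$$\mathcal L(\theta,Q)=\mathrm{tr}(Q\mathbf C_\theta)+\int\theta,\qquad\mathcal D(Q)=\inf_\theta\mathcal L(\theta,Q).$$
Then $\mathcal L(\theta,Q)=\mathcal L_{\mathbf g}(\theta)$ whenever $Q=\sum g_j\otimes g_j$, and $\mathcal D$ is Lipschitz for the trace norm $\|\cdot\|_1$. Let $Q_0$ correspond to $\mathbf g^0$. It has rank $N$, by Proposition 4.4.

**Lemma 5.1** *For $Q$ near $Q_0$ in trace norm, $\mathcal L(\cdot,Q)$ has a minimizer $\Omega(Q)=\Omega_h$ which satisfies (2) with a uniform constant. The function $h\in C^{k,\alpha}(\Sigma)$ depends continuously on $Q$.*

**Proof** View $\mathbf g^0$ as a Hilbert–Schmidt operator from $\ell^2$ to $H$. Since it has finite rank, $\mathbf g^0=Q_0^{1/2}J$ for some unitary $J$. The loads $\mathbf g=Q^{1/2}J$ correspond to $Q$. They depend continuously on $Q$, by the Powers–Størmer inequality $\|Q^{1/2}-Q'^{1/2}\|_{HS}^2\le\|Q-Q'\|_1$ [26]. Apply Proposition 4.2 and Lemma 2.4. □

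### 5.1 Choice of the data

An orthogonal transformation of $(g_1,\dots,g_N)$ changes neither $Q_0$ nor the independence of the products. We may thus assume that the $g_j$ are orthogonal for $\mathbf C_{\Omega^0}$. Let $c_j=C_{\Omega^0}(g_j)>0$ and $\bar c=\sum_{j<N}c_j$, and let $(\mathbf e_j)$ be orthonormal in $H$. Define
$$f_0=g_N,\qquad B_0^*\tau=\sum_{j<N}(\tau,\mathbf e_j)\sqrt{\bar c/c_j}\;g_j.\tag{11}$$
Then $C_{\Omega^0}(f_0+B_0^*\tau)=c_N+\bar c\sum_{j<N}(\tau,\mathbf e_j)^2$. For these data, therefore,
$$\mathcal J(\Omega^0)+|\Omega^0|=\mathcal L(\Omega^0,Q_0)=\mathcal D(Q_0).\tag{12}$$
For the version with $f_0=0$, the sums defining $\bar c$ and $B_0^*$ run over all $j\le N$. The rest of this Section is unchanged.

Let $\mathcal K(f,B)$ be the set of operators
$$Q=\int(f+B^*\tau)\otimes(f+B^*\tau)\,d\pi(\tau),$$
where $\pi$ is a probability measure on the closed unit ball of $H$. This ball is compact and metrizable for the weak topology, and each $C_\theta$ is weakly continuous on bounded sets. Hence $\pi\mapsto\mathcal D(Q)$ is an infimum of continuous functions on a compact set, and $\mathcal D$ attains its maximum on $\mathcal K(f,B)$.

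**Lemma 5.2** *As $(f,B)\to(f_0,B_0)$, all maximizers of $\mathcal D$ on $\mathcal K(f,B)$ tend to $Q_0$ in trace norm.*

**Proof** Taking $(\tau,\mathbf e_j)=\pm\sqrt{c_j/\bar c}$ with independent signs shows that $Q_0\in\mathcal K(f_0,B_0)$. For any $Q$ in this set, (12) gives
$$\mathcal D(Q)\le\mathcal L(\Omega^0,Q)\le\mathcal J(\Omega^0)+|\Omega^0|=\mathcal D(Q_0).$$
So $Q_0$ is a maximizer. If $Q=\sum Z_{ij}\,g_i\otimes g_j$ is any maximizer, with $Z$ symmetric, these inequalities are equalities, and $\Omega^0$ minimizes $\mathcal L(\cdot,Q)$. Its shape derivative then vanishes, that is,
$$\sum_{i,j}Z_{ij}\,Ae(u_i^0):e(u_j^0)=1\quad\text{on }\partial\Omega^0.$$
This also holds for $Z=\mathrm{Id}$. Independence gives $Z=\mathrm{Id}$, so $Q_0$ is the only maximizer.

The set $\mathcal K(f_0,B_0)$ is compact and finite dimensional. Using the same $\pi$ for both sets of data, we see that $\mathcal K(f,B)$ converges to it in the Hausdorff distance associated with $\|\cdot\|_1$. Since $\mathcal D$ is Lipschitz, the lemma follows. □

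### 5.2 Proof of Theorem 2.1

Let $\delta$ be small, and let $Q^*$ maximize $\mathcal D$ on $\mathcal K(f,B)$. By Lemmas 5.1 and 5.2 we can set $\Omega^*=\Omega(Q^*)$, and (i) holds.

Let $g=f+B^*\tau$ with $\|\tau\|\le1$. For small $t>0$, set $Q_t=(1-t)Q^*+t\,g\otimes g$, which belongs to $\mathcal K(f,B)$, and $\Omega_t=\Omega(Q_t)$. Then
$$\mathcal D(Q^*)\ge\mathcal D(Q_t)=\mathcal L(\Omega_t,Q_t)\ge(1-t)\,\mathcal D(Q^*)+t\big(C_{\Omega_t}(g)+|\Omega_t|\big).$$
Hence $C_{\Omega_t}(g)+|\Omega_t|\le\mathcal D(Q^*)$. Letting $t\to0$ and taking the supremum over $g$, we find
$$\mathcal L(\Omega^*)\le\mathcal D(Q^*)=\mathcal L(\Omega^*,Q^*).\tag{13}$$
On the other hand, $\mathcal L(\theta)\ge\mathcal L(\theta,Q^*)$ for every design. Together with (2) and (13), this proves (ii).

Taking $\theta=\chi_{\Omega^*}$ shows that (13) is an equality. The measure defining $Q^*$ is therefore carried by worst perturbations of $\Omega^*$. Being close to $Q_0$, the operator $Q^*$ has rank at least $N$. This proves (iii). □

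## 6 An algorithm of shape optimization

We keep $m=\eta=1$ and the data (11), and consider nearby data of the form $B^*\tau=\sum_{j<N}(\tau,\mathbf e_j)b_j$ and $f=b_N$. Set
$$M(h)_{ij}=(\mathbf C_{\Omega_h}b_i,b_j),\qquad\mathcal Z=\{Z=Z^T\ge0:\ Z_{NN}=1,\ \mathrm{tr}\,Z=2\},$$
and $\ell(h,Z)=\mathrm{tr}(ZM(h))+|\Omega_h|$. As $\mathcal Z$ is cut out of the positive cone by two linear constraints, its extreme points have rank one. Hence
$$\mathcal L(\Omega_h)=\max_{Z\in\mathcal Z}\ell(h,Z).$$

Following [4] and [19], we measure a velocity $p$ on $\Sigma$ by the least $H^1(\mathbb R^d)$ norm of its extensions. This is a norm on $H^{1/2}(\Sigma)$, denoted by $\|p\|$. Given a step $t>0$, one iteration replaces $h$ by $\mathcal T(h)=h+p$, where $p$ solves
$$\min_p\ \max_{Z\in\mathcal Z}\Big(\ell(h,Z)+\partial_h\ell(h,Z)\,p\Big)+\frac1{2t}\|p\|^2.\tag{14}$$

As in [4], this reduces to a semidefinite program of low dimension. There are two differences with that work. The values $\ell(h,Z)$ are kept in the model, as is usual in composite optimization [17]. The shape is updated as a graph over $\Sigma$, and not by a Hamilton–Jacobi equation.

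**Theorem 6.1** *The data $f_0,B_0$, the radius $\delta$ and the step $t$ can be chosen so that the following holds. Let $(f,B)$ be of the above form and within $\delta$ of $(f_0,B_0)$, and let $\Omega^*=\Omega_{h^*}$ be the global minimizer. There exist $\gamma<1$ and $C$ such that, for $h_0$ close enough to $h^*$ in $C^{k,\alpha}(\Sigma)$,*
$$\|\mathcal T^l(h_0)-h^*\|_{C^{k,\alpha}}\le C\gamma^l\,\|h_0-h^*\|_{C^{k,\alpha}}\qquad\text{for all }l\ge0.$$

**Proof** *Choice of the step.* Let $\mathcal S:H^{-1/2}(\Sigma)\to H^{1/2}(\Sigma)$ be the Riesz map. It is the single layer operator of $1-\Delta$, which is elliptic of order $-1$. By (10) and Gårding's inequality, $\mathcal{SH}$ is bounded, self-adjoint and coercive on $H^{1/2}(\Sigma)$. Fix $t$ such that $\mathcal R_0=\mathrm{Id}-t\mathcal{SH}$ has norm less than 1 on this space.

For $|\zeta|\ge1$, the operator $\zeta-\mathcal R_0$ is elliptic of order 0 and invertible on $H^{1/2}$. It is therefore invertible on $C^{k,\alpha}$. So the spectral radius of $\mathcal R_0$ on $C^{k,\alpha}$ is less than 1, and the same is true of all nearby operators.

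*Smoothness of $\mathcal T$.* Let $u_j^h$ be the displacement of $\Omega_h$ under $b_j$. The shape derivative is $\partial_h\ell(h,Z)p=\int_\Sigma G(h,Z)\,p$, where
$$G(h,Z)=\det(P+h\nabla_\Sigma n)\Big(1-\sum_{i,j}Z_{ij}\,Ae(u^h_i):e(u^h_j)\Big)\circ\Phi_h,$$
the determinant being taken on the tangent space. The map $G$ is smooth from $C^{k,\alpha}$ to $C^{k-1,\alpha}$, and affine in $Z$. Exchanging the minimum and the maximum in (14) gives $p=-t\,\mathcal SG(h,Z)$, where $Z\in\mathcal Z$ maximizes
$$\ell(h,Z)-\tfrac t2\|\mathcal SG(h,Z)\|^2.\tag{15}$$
For $\delta$ small and $h$ near $h^*$, this quadratic function of $Z$ is strictly concave, by the independence in Proposition 4.4.

Write $Q^*=\sum Z^*_{ij}b_i\otimes b_j$. Worst perturbations are unit vectors of $\mathrm{span}(\mathbf e_j)_{j<N}$, so $Z^*\in\mathcal Z$. Since $Q^*$ has rank $N$, the matrix $Z^*$ lies in the relative interior of $\mathcal Z$. It maximizes $\ell(h^*,\cdot)$, and $G(h^*,Z^*)=0$, so it maximizes (15) at $h=h^*$. For nearby $h$ the maximizer remains interior and depends smoothly on $h$. Thus $\mathcal T$ is smooth near $h^*$, and $\mathcal T(h^*)=h^*$.

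*The derivative.* Stationarity of (15) reads $\mathrm{tr}\,Z'(M(h)+M'(h)p)=0$ for all $Z'\in\mathcal Z-\mathcal Z$. Differentiating this relation and the formula for $p$ at $h^*$, we obtain
$$\mathcal T'(h^*)=\Pi\mathcal R,\qquad\mathcal R=\mathrm{Id}-t\,\mathcal S\,\partial_hG(h^*,Z^*).$$
Here $\Pi$ is the projection, orthogonal in $H^{1/2}$, whose kernel is spanned by the functions $\mathcal S\,\partial_ZG(h^*)Z'$. This kernel is a finite dimensional subspace of $C^{k,\alpha}$.

We have $G(h,Z^*)=\det(P+h\nabla_\Sigma n)F(h,\mathbf u^*)$ for some $\mathbf u^*\in\mathcal U$. If $\mathcal U$ was chosen small enough, $\mathcal R$ is thus close to $\mathcal R_0$, and its spectral radius on $C^{k,\alpha}$ is some $\gamma_0<1$.

Moreover $\mathcal R$ is symmetric for the scalar product of $H^{1/2}$, because $\partial_hG$ is a Hessian. As in [22], the Cauchy–Schwarz inequality gives $\|\mathcal Rp\|^{2^l}\le\|\mathcal R^{2^l}p\|\,\|p\|^{2^l-1}$ for $p\in C^{k,\alpha}$. Letting $l\to\infty$ yields $\|\mathcal Rp\|\le\gamma_0\|p\|$.

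Now let $|\zeta|\ge1$. On $C^{k,\alpha}$, the operator $\zeta-\Pi\mathcal R$ is a finite rank perturbation of an isomorphism. It is injective, since $\|\Pi\mathcal Rp\|\le\gamma_0\|p\|$, and hence invertible. The spectral radius of $\mathcal T'(h^*)$ is therefore less than 1, and $\mathcal T$ is a contraction near $h^*$ for an equivalent norm. □

## 7 Conclusion

For open sets of data, the robust compliance has a unique regular optimal shape, without any perimeter or geometric constraint. Up to small deformations, connectedness is the only restriction on this shape. For these data the convex relaxation by intermediate densities is exact. For the finite rank perturbations of Section 6, a semidefinite descent method converges locally to the global minimizer, although the worst load is not unique there.

The data are constructed from the shape, and we do not claim that existence is generic. The approximation in Lemma 4.3 gives no bound on the size of the loads or on $\delta$. All loads act on the non-optimizable part, and the operator $B_0$ has finite rank, whereas the examples of [4] use multiplication operators. Whether every body can be obtained with a multiplication operator, and how far the number $N$ of loads can be reduced, remain open questions.
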